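# Beyond Double Robustness: Top-K Plackett–Luce Logs Allow Order-K Robustness to the Logging Policy in Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Clicks on top-$K$ rankings are biased by the logging policy, which decides what users get to see. Doubly-robust (DR) estimation corrects for this with a logging model and a relevance model, and its bias is the product of their errors $\varepsilon_w$ and $\varepsilon_R$. For ordinary treatment effects with black-box models, this product cannot be improved.

We prove that it can be improved for rankings, provided that position- and trust-bias are known and that rankings are sampled from a Plackett–Luce model. The Plackett–Luce scores may be hidden, and no query has to repeat. We construct an estimator that is exactly unbiased if the relevance model or any one of $K$ logging models is correct. For fixed $K$ and estimated scores of bounded ratio, the minimax error from $N$ interactions with $n$ candidate items has order $\min_{0\le r\le K}\{\varepsilon_R\varepsilon_w^r+\max(1,n^{r-1/2})/\sqrt N\}$, where $r=1$ is the DR rate. Finally, we remove both models and assume only that the true scores have ratio at most $\Lambda$. If $n$ exceeds a fixed power of $K$ and no displayed rank has vanishingly small exposure, the minimax error has order $\min\{K,1+\log N/\log n\}^{-2/(\Lambda(\Lambda-1))}$.

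## 1 Introduction

Unbiased learning to rank (LTR) optimizes rankers from clicks while correcting for the way in which those clicks were gathered [1, 2]. One correction concerns the user, whose attention and trust vary with rank [3]. A second concerns the logging policy, which displays only $K$ of the candidate items [4]. The second correction needs the probabilities with which items were displayed. If these were not recorded, they have to be estimated, and for rare queries this cannot be done by counting.

Oosterhuis [5] addressed this weakness with a doubly-robust (DR) estimator. Given the user's bias parameters, it is unbiased if, for each item, the propensity or a regression estimate of relevance is correct. When both are wrong, its bias is the product of the two errors, however much data is available. This raises the question of how robust an LTR estimator can be. Lower bounds for treatment effects [6, 7] suggest that double robustness is the limit.

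Our main contribution is to determine the actual limit under Plackett–Luce (PL) logging, the policy class used in the top-5 experiments of [5]. The rank at which an item appears carries information about its own propensity, and this information can cancel errors in the logging model. Assuming known position- and trust-bias, we prove three results.

1. **A product of $K+1$ errors.** An explicit estimator has an exact bias formula with one factor for the regression model and one for each of $K$ logging models. This holds for arbitrary positive scores.
2. **The minimax rate with imperfect models.** For fixed $K$ and estimated scores of bounded ratio, the best of our estimators of orders $0,\dots,K$ is minimax optimal up to a constant. The constant is uniform in the sample size, the number of items and both model errors. The irreducible error has order $\varepsilon_R\varepsilon_w^K$.
3. **The minimax rate with no models.** If the true scores have bounded ratio, weights that depend only on rank make the bias vanish as $K$ grows. We find the exact polynomial rate when the number of items exceeds a fixed power of $K$.

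Higher orders require much more data than DR, and our lower bounds show that this cost is unavoidable in the worst case. The contribution is theoretical, and we report no experiments.

### 1.1 Structure of the Paper

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 recalls the bias of DR estimation. Section 5 introduces our estimators and states their properties, and Section 6 concludes. The appendices contain the formal theorems and all proofs.

## 2 Related Work

Inverse-propensity-scoring for position-bias is due to Wang et al. [1] and Joachims et al. [2]. It was extended to trust-bias [3] and to top-$K$ displays [4]. Oosterhuis [5] combined these corrections with DR estimation [8]. Recent DR estimators for rankings address deterministic logging [9] and diverse user behavior [10]. They do not aim at higher-order robustness to the logging model.

Our minimax formulation follows the structure-agnostic framework of Balakrishnan et al. [6], in which only the accuracy of the supplied models is known. Jin and Syrgkanis [7] prove in this framework that first-order debiasing is optimal for a broad class of functionals. Faster rates are known under additional structure, such as smoothness [11], non-Gaussian treatment noise [12] or panel data [13]. Han and Wang [14] obtain consistency when one of several working models is correct for the whole population. Our multiple robustness is exact in finite samples, and the correct model may change with every query.

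The closest results are those of Lee and Weidner [15] and Eden et al. [16]. They reduce bias to higher order using several independent draws that share an unknown propensity. Their constructions rely on repeated covariate values or repeated draws of an item, neither of which occurs within one ranking. The finite-difference prior in our Appendix C adapts the lower-bound construction of [16].

In survey sampling, the PL model [17, 18] is called successive sampling. Bickel et al. [19] use the order of such a sample for inference when the weights are a known function of the observed values. Here the weights are never observed. Our model-free analysis borrows two further ideas: complex Poisson representations [20], and conformal maps for analytic continuation along a strip [21].

## 3 Problem Definition

### 3.1 User Behavior

An interaction concerns a query $x$ with a set $D$ of $n$ items, of which $K<n$ are displayed. Item $d$ has relevance $R_d\in[0,1]$, rank $k(d)$ and click indicator $c(d)$. We use the affine click model [3, 5]. Conditionally on the query, the relevances, the logging scores and the ranking,
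$$P(c(d)=1)=\alpha_{k(d)}R_d+\beta_{k(d)}\qquad\text{if }k(d)\le K. \tag{1}$$
The parameters are known and satisfy $\alpha_k>0$, $\beta_k\ge0$ and $\alpha_k+\beta_k\le1$. Our upper bounds allow any dependence between the clicks of one interaction. Our lower bounds use independent clicks.

### 3.2 The LTR Goal

A metric has position weights $\omega_1,\dots,\omega_K\ge0$, normalized to sum to one. We write $\omega^*=\max_k\omega_k$. The value of a ranking policy $\pi$ is
$$\mathcal R(\pi)=\mathbb E\Big[\sum_{d\in D}\omega_dR_d\Big],\qquad \omega_d=\sum_{k=1}^K\pi(k\mid d,x)\,\omega_k. \tag{2}$$
Up to scale, this covers DCG and the expected number of clicked and preferred items used in [5].

### 3.3 Logged Data

The logging policy assigns scores $w_d>0$ and displays $y=(y_1,\dots,y_K)$ with probability
$$\pi_0(y\mid x,R,w)=\prod_{k=1}^K\frac{w_{y_k}}{\sum_{j\in D\setminus\{y_1,\dots,y_{k-1}\}}w_j}. \tag{3}$$
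Equivalently, the items have independent exponential clocks with rates $w_d$ and are ranked in the order in which the clocks ring.

The triples $(x,R,w)$ of the $N$ interactions are i.i.d. from an unknown law, and only $(x,y,c)$ is logged. The scores may therefore depend on relevance through information that is missing from the log. Predictions $\hat R_d\in[0,1]$ and $\hat w_d>0$ are fixed in advance, for instance by training on separate data, and we treat them as part of $x$.

We study two classes of laws, defined by constraints that hold almost surely for all $d$:
$$\begin{aligned}
\mathcal P:&\quad |R_d-\hat R_d|\le\varepsilon_R,\quad |\log(w_d/\hat w_d)|\le\varepsilon_w,\quad 1\le\hat w_d\le\Lambda;\\
\mathcal Q:&\quad 1\le w_d\le\Lambda.
\end{aligned} \tag{4}$$
Here $\varepsilon_R,\varepsilon_w\in[0,1]$ and $\Lambda>1$. The class $\mathcal Q$ contains every ranker that samples by softmax from logits whose range is at most $\log\Lambda$.

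The minimax error $\mathfrak M(\cdot)$ is the smallest root mean squared error that an estimator of $\mathcal R(\pi)$ can guarantee over all laws in the class and all $\pi$. The estimator is given $\pi$ and the parameters of the class.

## 4 Background: The Bias of Doubly-Robust Estimation

Let $\rho_d=\sum_{k\le K}\pi_0(k\mid d)\alpha_k$, and let $\hat\rho_d$ be the same quantity under $\hat w$. The direct method (DM) estimates $R_d$ by $\hat R_d$. The unclipped DR estimator of [5] adds the correction $(c(d)-\alpha_{k(d)}\hat R_d-\beta_{k(d)})/\hat\rho_d$ for each displayed item. Its bias is
$$\mathbb E\Big[\sum_{d\in D}\omega_d\underbrace{(\rho_d/\hat\rho_d-1)}_{\text{logging error}}\ \underbrace{(R_d-\hat R_d)}_{\text{regression error}}\Big]. \tag{5}$$
For fixed $K$, $\Lambda$ and $\alpha$, its error over $\mathcal P$ is thus $O(\varepsilon_R\varepsilon_w+\sqrt{n/N})$.

The bias term is attained when $n\ge5K$. If all other scores equal one and $w_d\in[1,2]$, then $\partial\log\rho_d/\partial\log w_d\ge1/2$, by Eq. 16 below. Without the PL assumption, no estimator can avoid this term (Remark C.3). Any improvement must therefore use the relation between the ranks in Eq. 3.

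## 5 Method: Higher-Order Robust Estimation for Learning to Rank

All our estimators use a weight $g_d$ that depends on $(x,y)$ and is zero for undisplayed items:
$$\hat\mu_d=\hat R_d+g_d\,\frac{c(d)-\alpha_{k(d)}\hat R_d-\beta_{k(d)}}{\alpha_{k(d)}},\qquad
\widehat{\mathcal R}(\pi)=\frac1N\sum_{i=1}^N\sum_{d\in D}\omega_{i,d}\,\hat\mu_{i,d}. \tag{6}$$
Let $\mathbb E_w$ denote expectation given $(x,R,w)$. By Eq. 1,
$$\mathbb E_w[\hat\mu_d]-R_d=(\mathbb E_w[g_d]-1)(R_d-\hat R_d). \tag{7}$$
We therefore need weights whose mean is close to one for every plausible $w$.

### 5.1 The Estimator of Order $r$

Fix an item $d$, and let $B=D\setminus\{d\}$ and $m=n-1$. For $A\subseteq B$ define
$$I(A)=\mathbb 1[\text{all items ranked above $d$ lie in }A],\qquad z(A)=\sum_{j\in D\setminus A}\frac{w_j}{w_d}.$$
The clock description gives $\mathbb E_w[I(A)]=1/z(A)$. If $|A|<K$, then $I(A)$ is observable and vanishes unless $d$ is displayed. The weight we would like to imitate is $I(B)=1$. We reach it by extrapolating from small sets to $B$ with the operator
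$$T_r[\varphi]=\sum_{J\subseteq B,\ |J|<r}\ \ \sum_{A\subseteq J}(-1)^{|J\setminus A|}\varphi(A). \tag{8}$$

Let $1\le r\le K$. Take $r$ logging models $\hat w^{(1)},\dots,\hat w^{(r)}$, which may coincide, and let $\hat z_1,\dots,\hat z_r$ be their versions of $z$. The estimator of order $r$ uses
$$g_d=T_r[\,I\cdot\hat z_1\cdots\hat z_r\,]. \tag{9}$$
Order zero means $g_d=0$, which is DM. For $K=r=1$ we recover the DR estimator.

Theorem A.2 gives the exact bias for arbitrary positive scores:
$$\mathbb E_w[\hat\mu_d]-R_d=\underbrace{(R_d-\hat R_d)}_{\text{regression error}}\ T_r\Big[\frac1z\underbrace{(\hat z_1-z)\cdots(\hat z_r-z)}_{r\text{ logging errors}}\Big]. \tag{10}$$
Consequently, the estimator of order $K$ is $(K+1)$-fold robust:
$$\big(\hat R_d=R_d\ \lor\ \hat w^{(1)}\propto w\ \lor\cdots\lor\ \hat w^{(K)}\propto w\big)\longrightarrow\mathbb E_w[\hat\mu_d]=R_d. \tag{11}$$
The model that is correct may differ between interactions. No estimator offers this guarantee for every choice of $K+1$ logging models (Remark C.3).

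As an example, take $n=3$, $K=2$, $\alpha_1=\alpha_2$ and equal estimated scores. DR gives weight $3/2$ to both ranks, whereas Eq. 9 with $r=2$ gives $-1$ to rank one and $4$ to rank two. If $d$ has true score $v$ and the other items have score one, our weights satisfy
$$\mathbb E_w[g_d]-1=-\frac{2(v-1)^2}{(v+1)(v+2)}.$$
At $v=1.1$ this is about $-0.003$, compared with $0.039$ for DR.

### 5.2 Optimality with Imperfect Models

We now use the single model $\hat w$ in all $r$ factors. Put $n_0=1$ and $n_r=n^{r-1/2}$ for $r\ge1$. Theorems B.2 and C.2 show that, for all $n>K$, $N\ge1$ and $\varepsilon_R,\varepsilon_w\in[0,1]$,
$$\mathfrak M(\mathcal P)\asymp\min_{0\le r\le K}\Big\{\underbrace{\varepsilon_R\,\varepsilon_w^{\,r}}_{\text{bias}}+\underbrace{n_r/\sqrt N}_{\text{noise}}\Big\}. \tag{12}$$
The constants depend only on $K$, $\Lambda$ and $\min_k\alpha_k$, and $\varepsilon_w^0=1$. The estimator of the minimizing order attains the rate.

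The better of DM and DR is therefore rate-optimal as long as $N\lesssim n^3/(\varepsilon_R\varepsilon_w)^2$. For larger logs and small $\varepsilon_w$, the higher orders take over, until the error reaches $\varepsilon_R\varepsilon_w^K$.

For fixed $n$ and $K$, error $O(N^{-1/2})$ is attainable exactly when $\varepsilon_R\varepsilon_w^K=O(N^{-1/2})$. With a top-5 display and an uninformative regression model, it suffices that $\varepsilon_w=O(N^{-1/10})$. The bound for DR requires $\varepsilon_w=O(N^{-1/2})$.

### 5.3 Estimation without Either Model

For the class $\mathcal Q$ we set $\hat R_d=1/2$ and use different weights, which depend only on the rank $k(d)$. Assume that $\alpha_k\ge1/n$ for all $k\le K$. Theorems D.4 and E.2 give a constant $C_0=C_0(\Lambda)$ such that
$$n\ge(K+1)^{C_0}\ \longrightarrow\ \mathfrak M(\mathcal Q)\asymp L^{-a},\qquad L=\min\Big\{K,\,1+\frac{\log N}{\log n}\Big\},\quad a=\frac{2}{\Lambda(\Lambda-1)}. \tag{13}$$
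Here the constants depend only on $\Lambda$ and $\omega^*$, so the result is uniform in $K$.

For arbitrary $n>K$, the upper bound holds with $\min\{L,n^{1/C_0}\}$ in place of $L$. Hence long displays and large logs allow any accuracy without a logging model or a relevance model.

The convergence is slow. If the $K$ items were drawn with replacement, the weights of [16] would give a bias that is exponentially small in $K$. For rankings, Eq. 13 shows that polynomial decay is the best possible.

### 5.4 Applying LTR to the Estimates

The estimates $\hat\mu_d$ do not depend on $\pi$. They can be computed once and passed to any optimizer of $\sum_d\omega_d\hat\mu_d$ that accepts signed labels. For a finite policy class $\Pi$ and a law in $\mathcal P$, Corollary B.3 bounds the expected regret of the maximizer by a constant times
$$\varepsilon_R\varepsilon_w^r+n_r\sqrt{\log(2|\Pi|)/N}. \tag{14}$$
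Conversely, the lower bounds in Eqs. 12 and 13 also hold for the regret of choosing between two rankers (Lemma C.1).

## 6 Conclusion

Under PL logging with known position- and trust-bias, one displayed ranking supports order-$K$ robustness to the logging model. For scores of bounded ratio, we determined the minimax error with imperfect models at fixed $K$, and with no models when candidates are numerous. These rates show both when DR estimation is optimal and how far it can be surpassed.

The lower bounds are worst-case statements that use equal estimated scores, so particular score profiles may be easier. We have not determined how the constants in Eq. 12 depend on $K$. It also remains open which other randomized ranking policies allow similar corrections.

## Appendices

## A Exact Bias of the Estimator of Order $r$

**Lemma A.1.** *If $\varphi(A)$ is a polynomial of degree less than $r$ in the indicators $\mathbb 1[j\in A]$, then $T_r[\varphi]=\varphi(B)$.*

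*Proof.* By Möbius inversion, the inner sum in Eq. 8 is the coefficient of $\prod_{j\in J}\mathbb 1[j\in A]$ in the multilinear form of $\varphi$. Thus $T_r$ adds the coefficients of degree less than $r$, while $\varphi(B)$ adds all coefficients. ∎

**Theorem A.2.** *For $1\le r\le K$ and any positive scores and models, Eq. 10 holds. Moreover, $g_d=0$ if $k(d)>r$, and $|g_d|\le2^r\prod_{j=1}^r\hat z_j(\emptyset)$.*

*Proof.* Expanding the product gives
$$\frac1z\prod_{j=1}^r(\hat z_j-z)=\frac1z\prod_{j=1}^r\hat z_j+Q,\qquad Q=\sum_{\emptyset\ne S\subseteq\{1,\dots,r\}}(-1)^{|S|}z^{|S|-1}\prod_{j\notin S}\hat z_j.$$
Since $\mathbb E_w[I]=1/z$, the operator $T_r$ maps the first term to $\mathbb E_w[g_d]$. The functions $z$ and $\hat z_j$ are affine in the indicators and equal one at $B$. So $Q$ has degree less than $r$, and Lemma A.1 gives $T_r[Q]=Q(B)=-1$. Together with Eq. 7, this proves Eq. 10.

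For a given ranking, $I$ is a monomial of degree $k(d)-1$. Hence $g_d=0$ if $k(d)>r$. The sum of the absolute coefficients of a multilinear form is submultiplicative. It equals one for $I$ and $2\hat z_j(\emptyset)-1$ for $\hat z_j$, which gives the bound on $|g_d|$. ∎

## B Upper Bound with Imperfect Models

In Appendices B and C, the positive constants $c,C$ depend only on $K$, $\Lambda$ and $\min_k\alpha_k$, and may change between occurrences. We abbreviate $\varepsilon=\varepsilon_w$. Bounding Eq. 10 term by term would lose powers of $n$, so we first show that these powers cancel.

**Lemma B.1.** *Under $\mathcal P$, the weights of order $r$ satisfy $|\mathbb E_w[g_d]-1|\le C\varepsilon^r$ for all $n>K$.*

*Proof.* The case $r=0$ is trivial. For $j\in B$, put $z_j=w_j/w_d\in[c,C]$ and $\delta_j=\hat w_j/\hat w_d-z_j$, so that $|\delta_j|\le C\varepsilon$. For $\xi\in\mathbb C^B$ define
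$$Z(\xi)=\sum_j\xi_jz_j,\qquad\delta(\xi)=\sum_j\xi_j\delta_j,\qquad\varphi=\frac{\delta^r}{1+Z}.$$
Identify a set $A$ with the indicator vector of $B\setminus A$. The proof of Theorem A.2 then gives $\mathbb E_w[g_d]-1=T_r[\varphi]$. If $m$ is bounded by a constant, this is a bounded combination of terms of size $O(\varepsilon^r)$. We may thus assume that $m$ is large.

Define $\mathcal Nf(\xi)=\sum_j\xi_j\big(f(\xi-e_j)-f(\xi)\big)$. We claim that
$$T_r[f]=\Big[\prod_{l=1}^{r-1}(1+\mathcal N/l)\Big]f(\mathbf 1). \tag{15}$$
Both sides depend only on the values of $f$ at Boolean points with fewer than $r$ zeros. These values are matched by a multilinear polynomial of degree less than $r$. On such a polynomial, the left side equals $f(\mathbf 0)$ by Lemma A.1. So does the right side, because $\mathcal N$ multiplies a multilinear monomial of degree $l$ by $-l$. This proves Eq. 15.

Let $\Omega_\rho=\{\xi:\|\xi-\mathbf 1\|_1<\rho m\}$. Say that $f$ has *type $q$* if, for a constant $\rho\in(0,1)$, it is a sum $f_0+\dots+f_q$ of holomorphic functions on $\Omega_\rho$ such that

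- $|f_l|\le C\varepsilon^rm^l$ for all $l$, and
- $f_l$ is homogeneous of degree $l$ for $l\ge1$, meaning that $\sum_j\xi_j\partial_jf_l=lf_l$.

For small $\rho$, we have $\operatorname{Re}Z\ge cm$ and $|\delta|\le C\varepsilon m$ on $\Omega_\rho$. Therefore
$$\varphi=\sum_{l=1}^{r-1}(-1)^{l-1}\frac{\delta^r}{Z^l}+(-1)^{r-1}\frac{\delta^r}{Z^{r-1}(1+Z)}$$
has type $r-1$.

Now let $f$ have type $q\ge1$. On $\Omega_{\rho/2}$, Taylor expansion gives
$$\mathcal Nf_l=\sum_{k\ge1}\frac{(-1)^k}{k!}\sum_j\xi_j\partial_j^kf_l.$$
By Cauchy's estimate, the $k$th term is at most $C\varepsilon^rm^{l+1}(2/(\rho m))^k$ in modulus. The terms with $k>l$ thus sum to $O(\varepsilon^r)$. For $l\ge1$, the $k$th term is homogeneous of degree $l+1-k$, and the first term equals $-lf_l$. The component of degree $q$ therefore cancels in $(1+\mathcal N/q)f$, which has type $q-1$.

Apply the factors of Eq. 15 in the order $l=r-1,\dots,1$. The result has type zero, so its value at $\mathbf 1$ is $O(\varepsilon^r)$. ∎

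**Theorem B.2.** *Under $\mathcal P$, the estimator of order $r\le K$ has root mean squared error at most $C(\varepsilon_R\varepsilon^r+n_r/\sqrt N)$.*

*Proof.* Eq. 7 and Lemma B.1 bound the bias. For $r\ge1$, Theorem A.2 gives $|g_d|\le Cn^r$. Also, $P_w(k(d)=k)\le C/(n-k+1)\le C/n$ for $k\le K$. Hence $\mathbb E_w[\hat\mu_d^2]\le Cn_r^2$, which holds for $r=0$ as well. Since $\sum_d\omega_d=1$, Jensen's inequality gives the same bound for the second moment of $\sum_d\omega_d\hat\mu_d$. The $N$ interactions are independent. ∎

**Corollary B.3.** *Under $\mathcal P$, the policy in a finite class $\Pi$ that maximizes the estimate of order $r$ has expected regret at most $C$ times Eq. 14.*

*Proof.* The regret is at most $2\max_\pi|\widehat{\mathcal R}(\pi)-\mathcal R(\pi)|$. Let $\ell=\log(2|\Pi|)$. Bernstein's inequality bounds the expected maximal deviation from the mean by $C(n_r\sqrt{\ell/N}+n^r\ell/N)$. If $n_r\sqrt{\ell/N}\le1$, the first term dominates the second. Otherwise the claim holds because the regret is at most one. ∎

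## C Lower Bound with Imperfect Models

Consider one query with $\hat R\equiv1/2$ and $\hat w\equiv1$, and a target policy that places $d$ at a rank of weight $\omega^*$. Let $\theta$ be a hidden variable, given which the law of the ranking is invariant under permutations of $B$. Write $p_k(\theta)=P(k(d)=k\mid\theta)$.

**Lemma C.1.** *Let $\kappa$ be a signed measure on $\theta$ with total variation one, and put*
$$\mu=\Big|\int d\kappa\Big|,\qquad\chi^2=\sum_{k=1}^K\frac{(\int p_k\,d\kappa)^2}{\int p_k\,d|\kappa|}.$$
*If $0\le\tau\le1/4$ and $N\tau^2\chi^2\le1/100$, then every estimator has root mean squared error at least $\omega^*\tau\mu/4$ under one of two laws with $|R-\hat R|\le\tau$. The same bound holds for the expected regret of choosing between two rankers.*

*Proof.* Draw $\theta$ from $|\kappa|$. Let $R_d=1/2\pm\tau\,(d\kappa/d|\kappa|)(\theta)$, with one sign for each law, and give all other items relevance $1/2$. The two values differ by $2\omega^*\tau\mu$.

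Both laws give the same probability to $d$ not being displayed. They also give the same conditional law to the rest of the observation, given the observed rank and click of $d$. For $k\le K$, the probabilities of each outcome $(k,c(d))$ differ by $2\tau\alpha_k|\int p_k\,d\kappa|$, and both are at least $(\alpha_k/4)\int p_k\,d|\kappa|$.

The chi-squared divergence of one interaction is thus at most $32\tau^2\chi^2$. So the two logs have Kullback–Leibler divergence at most $0.32$, and total variation distance at most $0.4$ by Pinsker's inequality. Every test therefore errs with probability at least $0.3$ under one of the laws, which gives the bound for estimation.

For the regret, compare the target policy with the one that replaces $d$ by an undisplayed item. Their values differ by $\omega^*\tau\mu$, with opposite signs under the two laws. ∎

**Theorem C.2.** *The minimax error $\mathfrak M(\mathcal P)$ is at least $c$ times the right side of Eq. 12.*

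*Proof.* Give $d$ a score $v\in[1,1+\varepsilon]$ and all other items score one. Then
$$S_k(v):=P(k(d)>k)=\prod_{i=0}^{k-1}\Big(1+\frac v{m-i}\Big)^{-1},\qquad p_k(v)=\frac{vS_k(v)}{n-k}. \tag{16}$$
For $k\le K$, we have $n-k\ge n/(K+1)$ and $S_k\ge3^{-K}$.

Fix $0\le r\le K$, where only $r=0$ is needed if $\varepsilon=0$. Let $\kappa$ have atoms at $v_l=1+l\varepsilon/K$ for $l=0,\dots,r$, with masses proportional to
$$(-1)^l\binom rl\frac1{v_lS_r(v_l)}.$$
The normalizing constant lies in $[c,C]$. The function $1/(vS_r(v))-1/v$ is a polynomial of degree less than $r$, so its $r$th difference vanishes. Therefore
$$\mu\ge c\sum_{l=0}^r\binom rl\frac{(-1)^l}{v_l}=c\,\frac{r!\,(\varepsilon/K)^r}{v_0\cdots v_r}\ge c\,\varepsilon^r.$$

Up to sign and normalization, $\int p_k\,d\kappa$ is the $r$th difference of $S_k/((n-k)S_r)$. For $1\le k\le r$, this function is a polynomial of degree $r-k$, so the difference is zero. For $k>r$, its $r$th derivative is $O(n^{-r-1})$ by Eq. 16. Since $p_k\ge c/n$, we obtain $\chi^2\le C\varepsilon^{2r}n^{-2r-1}$, and $\chi=0$ if $r=K$.

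Choosing the largest $\tau\le\varepsilon_R/4$ that Lemma C.1 allows gives
$$\mathfrak M(\mathcal P)\ge c\min\{\varepsilon_R\varepsilon^r,\ n_{r+1}/\sqrt N\}\quad(r<K),\qquad\mathfrak M(\mathcal P)\ge c\,\varepsilon_R\varepsilon^K. \tag{17}$$
We also have $\mathfrak M(\mathcal P)\ge c/\sqrt N$. To see this, use two queries with $R_d=\hat R_d=0$ and $R_d=\hat R_d=1$, and with probabilities $1/2\pm c/\sqrt N$. The other relevances stay at $1/2$, so this also bounds the regret between the two rankers of Lemma C.1.

Finally, let $r$ be the first order with $\varepsilon_R\varepsilon^r\le n_r/\sqrt N$. If $r=0$, the right side of Eq. 12 is at most $2/\sqrt N$. If $r\ge1$, it is at most $2\min\{\varepsilon_R\varepsilon^{r-1},n_r/\sqrt N\}$. If no such order exists, it is at most $2\varepsilon_R\varepsilon^K$. The bounds above cover all three cases. ∎

**Remark C.3.** The same argument has three further consequences.

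(i) For $r=K$, the construction uses $K+1$ score vectors and gives identically distributed logs with different values. Supplying these vectors as models shows that Eq. 11 cannot be extended to $K+1$ logging models.

(ii) Without the PL assumption, the DR bias is unavoidable. Let $n\ge2K$ and $e=\varepsilon/3$. Starting from uniform logging, let $\theta=\pm1$ multiply the probability of every list containing $d$ by $1+\theta e$, and rescale the other lists. Each probability changes by a factor within $\exp(\pm\varepsilon)$. The measure $\kappa(\theta)=(e-\theta)/2$ has $\chi=0$ and $\mu=e$.

(iii) The lower bounds persist if $R$ and $w$ must be functions of $x$. Split the query into $N'$ equally likely copies, and assign independent hidden draws to them. A copy repeats in the log with probability at most $N^2/N'$, and the value converges to its mean as $N'\to\infty$.

## D Upper Bound without Models

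In Appendices D and E, constants depend only on $\Lambda$. Put
$$b=\frac{\Lambda-1}2,\qquad h=\frac{\pi}{2b},\qquad\text{so that}\quad a=\frac1{b\Lambda}=\frac{2h}{\pi\Lambda}.$$
Fix scores in $[1,\Lambda]$ and an item $d$. Let $v=w_d$ and $M(t)=\frac1m\sum_{j\in B}e^{-w_jt}$.

At time $t$, the clock of $d$ is still running with probability $e^{-vt}$, and about a fraction $1-M(t)$ of the other clocks have rung. We view the first quantity as a function of the second. The top ranks reveal its first Taylor coefficients, and we continue it analytically to the bottom of the ranking.

**Lemma D.1.** *On the strip $\Sigma=\{|\operatorname{Im}s|<h\}$ there is a holomorphic function $t(s)$ with $t(0)=0$ and $M(t(s))=e^{-s}$. With $t=t(s)$ and $\gamma=\cos(b\operatorname{Im}s)$, it satisfies*
$$|\operatorname{Im}t|\le|\operatorname{Im}s|,\qquad\gamma M(\operatorname{Re}t)\le|M(t)|\le M(\operatorname{Re}t),\qquad|M'(t)|\ge\gamma M(\operatorname{Re}t).$$

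*Proof.* Let $t\in\Sigma$ and $y=\operatorname{Im}t$. After multiplication by $e^{i(1+b)y}$, every term of $M(t)$ and of $-M'(t)$ has argument in $[-b|y|,b|y|]\subset(-\pi/2,\pi/2)$. Hence $|M(t)|$ and $|M'(t)|$ are both at least $\cos(by)M(\operatorname{Re}t)$.

It follows that $s(t)=-\log M(t)$ is holomorphic on $\Sigma$ with $s'\ne0$, and that $|\operatorname{Im}s(t)|\ge(1+b)|y|-b|y|=|y|$. Moreover, $|\log M(\operatorname{Re}t)|\ge|\operatorname{Re}t|$. These bounds show that compact subsets of $\Sigma$ have compact preimages. So $s:s^{-1}(\Sigma)\to\Sigma$ is a proper local homeomorphism, and hence a covering. As $\Sigma$ is simply connected, the inverse branch through zero exists on all of $\Sigma$. ∎

Call an entire function $U$ *admissible* if
$$|U(t)-(1-M(t))|\le m^{-1/4}\Lambda|t|e^{\Lambda|t|}\qquad\text{for all }t\in\mathbb C.$$
For large $m$, such a function has $U(0)=0$ and $|U'(0)|\ge1/2$, and it is bounded by $C$ on the unit disc. Hence $F_U(u)=\exp(-vU^{-1}(u))$ is holomorphic and bounded by $C$ on a disc $|u|\le c$.

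**Lemma D.2.** *For every $r\ge2$ there is a linear functional $\mathcal J$ of the Taylor coefficients of orders $0,\dots,r$, with real coefficients depending only on $r$ and $\Lambda$, such that $\mathcal J(1)=1$ and $|\mathcal J(u^l)|\le C^r$. If $m\ge r^C$, then $|\mathcal J(F_U)|\le Cr^{-a}$ for every admissible $U$.*

*Proof.* The map $s(\zeta)=b^{-1}\log\frac{1+\zeta}{1-\zeta}$ sends the unit disc onto $\Sigma$. Put $u(\zeta)=1-e^{-s(\zeta)}$ and $t_\zeta=t(s(\zeta))$. In these coordinates,
$$|e^{-s}|=\Big|\frac{1-\zeta}{1+\zeta}\Big|^{1/b},\qquad\gamma=\frac{1-|\zeta|^2}{|1-\zeta^2|}.$$

*Size on a circle.* Let $\zeta=(1-1/r)e^{i\vartheta}$ with $|\vartheta|\le\pi$, and put $\Theta=1+r|\vartheta|$. Then $|1-\zeta|\le\Theta/r$, $|1+\zeta|\ge1/\Theta$ and $\gamma\ge1/\Theta$. Lemma D.1 gives $Y:=M(\operatorname{Re}t_\zeta)\le r^{-1/b}\Theta^{1+2/b}$. Considering the two signs of $\operatorname{Re}t_\zeta$ separately, we obtain
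$$|e^{-vt_\zeta}|\le\max\{Y^{1/\Lambda},Y^\Lambda\}\le r^{-a}\,\Theta^{\Lambda(1+2/b)}. \tag{18}$$

*Perturbation.* For $|\zeta|\le1-1/(2r)$, Lemma D.1 gives $|t_\zeta|\le C\log r$. For a constant $C_1$, it follows that $|M'(t_\zeta)|\ge r^{-C_1}$, and that within distance one of $t_\zeta$,
$$|M''|\le r^{C_1},\qquad|U-1+M|\le r^{C_1}m^{-1/4}.$$
Suppose that $m^{1/4}>2r^{4C_1}$. On the circle $|t-t_\zeta|=r^{-2C_1}$, the function $U(t)-u(\zeta)$ then differs from $-M'(t_\zeta)(t-t_\zeta)$ by less than the modulus of the latter. By Rouché's theorem, it has exactly one zero $\tilde t_\zeta$ inside the circle. This zero is simple, depends holomorphically on $\zeta$, and vanishes at $\zeta=0$. So $F_U(u(\zeta))=e^{-v\tilde t_\zeta}$ extends to $|\zeta|<1-1/(2r)$ and satisfies Eq. 18 up to a factor $e^\Lambda$.

*The functional.* Fix an integer $q$ with $2q>1+\Lambda(1+2/b)$. Take the Jackson kernel
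$$J(\vartheta)=\sum_{|j|\le r}J_je^{ij\vartheta}\ \propto\ \Big(\frac{\sin(\ell\vartheta/2)}{\sin(\vartheta/2)}\Big)^{2q},\qquad\ell=\lfloor r/q\rfloor+1,$$
normalized by $J_0=1$. It satisfies $0\le J\le Cr\Theta^{-2q}$ and $|J_j|\le1$. Define
$$\mathcal J(F)=\sum_{j=0}^rJ_j\,(1-1/r)^j\,[\zeta^j]F(u(\zeta)).$$
Then $\mathcal J(1)=1$, and Cauchy's estimate on $|\zeta|=1/2$ gives $|\mathcal J(u^l)|\le C^r$ for $l\le r$. For $l>r$ the value is zero. Finally, $\mathcal J(F_U)$ is the average of $J(\vartheta)F_U(u(\zeta))$ over the circle $|\zeta|=1-1/r$. By Eq. 18 this average is $O(r^{-a})$. ∎

The next lemma passes from Taylor coefficients to the ranks in a finite item set. Write $S_k=P_w(k(d)>k)$ and $k^{(l)}=k(k+1)\cdots(k+l-1)$.

**Lemma D.3.** *Let $r\ge2$ and $m\ge r^C$. There are a random entire function $U$ and an event $G$ on which $U$ is admissible, such that for $0\le k\le2r$,*
$$S_k=\sum_{l=0}^{2r}\frac{k^{(l)}}{m^l}\,\mathbb E\big[\mathbb 1_G\,[u^l]F_U\big]+O(C^rm^{-3r/2}).$$

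*Proof.* For $j\in B$, let $X_j=2e^{i\vartheta_j}$ be independent, where $\vartheta_j$ has density $(1+\cos\vartheta)/(2\pi)$. Then $\mathbb EX_j=1$ and $\mathbb EX_j^l=0$ for $l\ge2$, so $\mathbb Ee^{\zeta X_j}=1+\zeta$. Put
$$U(t)=\frac1m\sum_{j\in B}X_j(1-e^{-w_jt}),\qquad\psi_k(y)=e^{-y}\frac{y^k}{k!}.$$
If $N_t$ counts the clocks in $B$ that have rung by time $t$, then
$$\mathbb E\,\zeta^{N_t}=\prod_{j\in B}\big(1+(\zeta-1)(1-e^{-w_jt})\big)=\mathbb E\,e^{(\zeta-1)mU(t)}.$$
Thus $P(N_t=k)=\mathbb E\,\psi_k(mU(t))$. For $k\ge1$, the $k$th ringing time $t_{(k)}$ in $B$ therefore has density $\mathbb E[\psi_{k-1}(mU)\,mU']$, and
$$S_k=\mathbb E\,e^{-vt_{(k)}}=\int_0^\infty e^{-vt}\,\mathbb E\big[\psi_{k-1}(mU(t))\,mU'(t)\big]\,dt. \tag{19}$$

Let $G$ be the event that $|\frac1m\sum_j(X_j-1)(w_j/\Lambda)^l|\le lm^{-1/4}$ for all $l\ge1$. Summing the exponential series shows that $U$ is admissible on $G$. Hoeffding's inequality, applied to real and imaginary parts, gives $P(G^c)\le Ce^{-\sqrt m/16}$. This proves the case $k=0$.

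Let $t_*=m^{-3/4}$. Call a term *negligible* if it is at most $m^{Cr}e^{-m^{1/4}/4}$. When $m$ is a large enough power of $r$, such terms are $O(m^{-3r/2})$. Two parts of Eq. 19 are negligible:

- The part with $t>t_*$ is at most $P(N_{t_*}<k)\le2^k\,\mathbb E\,2^{-N_{t_*}}\le2^ke^{-mt_*/4}$.
- Since $|U(t)|\le2\Lambda t$ and $|U'(t)|\le2\Lambda$ for $t\ge0$, the part with $t\le t_*$ on $G^c$ is at most $(2\Lambda m)^ke^{2\Lambda m^{1/4}}P(G^c)$.

On $G$ and for $t\le t_*$, we have $\operatorname{Re}U(t)\ge t/2$. Hence $\int_0^{t_*}|\psi_{k-1}(mU)\,mU'|\,dt\le(4\Lambda)^k$. With $F_l=[u^l]F_U$, we also have $|F_l|\le C^{l+1}$ and
$$\Big|e^{-vt}-\sum_{l=0}^{2r}F_l\,U(t)^l\Big|\le(Ct_*)^{2r+1}.$$
Replacing $e^{-vt}$ by this sum costs $O(C^rm^{-3r/2})$. Each resulting integral is explicit:
$$\int_0^{t_*}U^l\,\psi_{k-1}(mU)\,mU'\,dt=\frac{k^{(l)}}{m^l}\Big(1-\sum_{i<k+l}\psi_i(mU(t_*))\Big).$$
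The last sum contributes a negligible term, because $\operatorname{Re}(mU(t_*))\ge m^{1/4}/2$. ∎

**Theorem D.4.** *If $\alpha_k\ge1/n$ for all $k\le K$, then $\mathfrak M(\mathcal Q)\le C\min\{L,n^{1/C_0}\}^{-a}$ for a sufficiently large constant $C_0$.*

*Proof.* Let $r=\lfloor\min\{L,n^{1/C_0}\}/10\rfloor$. If $r<2$, the constant estimate $1/2$ suffices. Otherwise $2r\le K$, and Lemmas D.2 and D.3 apply. Define real numbers $c_0,\dots,c_{2r}$ by
$$\sum_{k=0}^{2r}c_k\,k^{(l)}=m^l\mathcal J(u^l),\qquad0\le l\le2r.$$
They depend only on $r$, $m$ and $\Lambda$, and they sum to one.

Let $\nabla$ be the backward difference. Every polynomial $f$ of degree at most $2r$ equals $\sum_l k^{(l)}\nabla^lf(0)/l!$, so
$$\sum_kc_kf(k)=\sum_{l\le r}m^l\mathcal J(u^l)\,\frac{\nabla^lf(0)}{l!}.$$
Choose $f$ with $f(k)=\operatorname{sign}c_k$ at the nodes. Lagrange interpolation gives $|f(-i)|\le2^{2r}\binom{2r+i}{i}\le C^r$ for $0\le i\le r$. Hence $\sum_k|c_k|\le(Cm)^r$.

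Now set $g_d=\sum_{k=k(d)}^{2r}c_k$, which is zero if $k(d)>2r$. Lemmas D.3 and D.2 give
$$1-\mathbb E_w[g_d]=\sum_kc_kS_k=\mathbb E[\mathbb 1_G\,\mathcal J(F_U)]+O\big((C/\sqrt m)^r\big)=O(r^{-a}).$$
By Eq. 7, this bounds the bias. Also, $|g_d|\le n^{2r}$ and $N\ge n^{10r-1}$. The standard deviation is thus at most $n^{2r+1}/\sqrt N\le1/n\le r^{-a}$. ∎

## E Lower Bound without Models

Define $\Psi:\mathbb R\to(0,\infty)$ by $\Psi(\sigma)+\Psi(\sigma)^\Lambda=e^\sigma$. Given a hidden $\sigma\in\mathbb R$, let $w_d=1$. Let each other score independently be $1$ with probability $\Psi(\sigma)e^{-\sigma}$, and $\Lambda$ otherwise.

The other clocks are then i.i.d., with survival function
$$M_\sigma(t)=e^{-\sigma}\big(\Psi(\sigma)e^{-t}+(\Psi(\sigma)e^{-t})^\Lambda\big).$$
The equation $M_\sigma(t)=e^{-s}$ is equivalent to $e^{-t}=\Psi(\sigma-s)/\Psi(\sigma)$. Let $E_k$ be the $k$th smallest of $m$ independent standard exponentials, with $E_0=0$. It follows that
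$$S_k(\sigma):=P(k(d)>k\mid\sigma)=\frac{\mathbb E\,\Psi(\sigma-E_k)}{\Psi(\sigma)},\qquad\mathbb E\,e^{-\zeta E_k}=\prod_{j=0}^{k-1}\Big(1+\frac\zeta{m-j}\Big)^{-1}. \tag{20}$$

**Lemma E.1.** *Let $1\le r\le K$, and suppose that $\eta:=K/(n-K)\le\min\{1,h/2,1/\log(K+1)\}$. There is a signed measure $\kappa$ on $\mathbb R$, of total variation at most $Cr^a$, such that*
$$\Big|\int S_k\,d\kappa-1\Big|\le C(\eta/h)^{r+1}\qquad\text{for }0\le k\le K.$$
*If $r=K$, the left side is zero.*

*Proof.* We build a function that is flat at zero and deconvolve it by $\Psi$.

*The transform of $\Psi$.* For $1/\Lambda<\operatorname{Re}\zeta<1$, integration by parts and Euler's beta integral give
$$\widetilde\Psi(\zeta):=\int\Psi(\sigma)e^{-\zeta\sigma}d\sigma=\frac1\zeta\int_0^\infty(X+X^\Lambda)^{-\zeta}dX=\frac{\Gamma\big(\frac{1-\zeta}{\Lambda-1}\big)\,\Gamma\big(\frac{\Lambda\zeta-1}{\Lambda-1}\big)}{(\Lambda-1)\,\Gamma(\zeta+1)}.$$
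Its reciprocal extends holomorphically to $0<\operatorname{Re}\zeta<1$. Write $\zeta=\varrho+iy$, with $\varrho$ in a fixed compact subset of $(0,1)$. Stirling's formula gives
$$|1/\widetilde\Psi(\zeta)|\le C(1+|y|)^{3/2}e^{h|y|}. \tag{21}$$

*The flat function.* Put $h'=h+\eta$, $b'=\pi/(2h')$ and $\sigma_r=(\log r)/b'$. Fix an integer $q\ge2(h+1)/\pi$, so that $qb'\ge1$. Define
$$H(s)=(1-V(\xi))^q,\qquad V(\xi)=\Big(\frac{r-\xi}{r+\xi}\Big)^{r+1}(1+\xi)^{-3},\qquad\xi=re^{-b's}.$$
The strip $|\operatorname{Im}s|\le h'$ maps into $\operatorname{Re}\xi\ge0$, where $|V|\le1$. Also, $H-1$ has a zero of order $r+1$ at $s=0$.

On $\operatorname{Re}\xi>-1/2$ we have $|V(\xi)|\le9|1+\xi|^{-3}$ for every $r$, and $V(0)=1$. Since $\partial_s=-b'\xi\partial_\xi$, Cauchy's estimate gives, on the closed strip and for $0\le l\le3$,
$$|H^{(l)}(s)|\le C\min\{1,|\xi|^q\}\le C\min\{1,e^{-(\operatorname{Re}s-\sigma_r)}\}.$$
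Let $\widetilde H(\zeta)=\int H(s)e^{\zeta s}ds$. Shift this contour to $\operatorname{Im}s=h'\operatorname{sign}y$ and integrate by parts three times. This yields
$$|\widetilde H(\zeta)|\le Ce^{\varrho\sigma_r}e^{-h'|y|}(1+|y|)^{-3}. \tag{22}$$

*The measure.* Define the real function
$$\lambda(\sigma)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\varrho}\frac{\widetilde H(\zeta)}{\widetilde\Psi(\zeta)}\prod_{j=0}^{K-1}\Big(1+\frac\zeta{m-j}\Big)e^{-\zeta\sigma}\,d\zeta,$$
and let $d\kappa=\Psi(\sigma)\lambda(\sigma)\,d\sigma$. The product has modulus at most $e^{\eta|\zeta|}$. By Eqs. 21 and 22, the integrand is at most $Ce^{-\varrho(\sigma-\sigma_r)}(1+|y|)^{-3/2}$. Hence $\lambda$ does not depend on $\varrho$, and $|\lambda(\sigma)|\le Ce^{-\varrho(\sigma-\sigma_r)}$.

Use $\varrho=1/(2\Lambda)$ for $\sigma\le\sigma_r$ and $\varrho=(1+1/\Lambda)/2$ for $\sigma>\sigma_r$. Since $\Psi(\sigma)\le e^{\sigma/\Lambda}$ and $\eta\log r\le1$,
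$$\int d|\kappa|\le Ce^{\sigma_r/\Lambda}=Cr^{a+2\eta/(\pi\Lambda)}\le Cr^a.$$

*The rank probabilities.* Take $\varrho>1/\Lambda$. Eq. 20, Fubini's theorem and Laplace inversion give
$$\int S_k\,d\kappa=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\varrho}\widetilde H(\zeta)\prod_{j=k}^{K-1}\Big(1+\frac\zeta{m-j}\Big)d\zeta=\Big[\prod_{j=k}^{K-1}\Big(1-\frac{\partial_s}{m-j}\Big)\Big]H(0).$$
Here $H(0)=1$, and the derivatives of orders $1,\dots,r$ vanish. The coefficient of $H^{(l)}(0)$ is at most $\eta^l/l!$ in absolute value, and $|H^{(l)}(0)|\le2^q\,l!\,h^{-l}$. So the expression differs from one by at most $2^q\sum_{l=r+1}^K(\eta/h)^l$. This sum is empty if $r=K$. ∎

**Theorem E.2.** *If $n\ge(K+1)^{C_0}$ for a sufficiently large constant $C_0$, then $\mathfrak M(\mathcal Q)\ge c\,\omega^*L^{-a}$.*

*Proof.* Take $r=\min\{K,\lceil\log N/\log n\rceil+1\}$, so that $r\le2L$. For large $C_0$, Lemma E.1 applies, and its error is at most $\frac12n^{-(r+1)/2}$. The case $k=0$ shows that $\int d\kappa\ge1/2$.

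Normalize $\kappa$ to have total variation one. Since $p_k=S_{k-1}-S_k$, we obtain
$$\mu\ge cr^{-a},\qquad\Big|\int p_k\,d\kappa\Big|\le2n^{-(r+1)/2}.$$
Item $d$ has the smallest score, so it remains unselected after $k-1$ draws with probability at least $(n-k+1)/n\ge1/2$. Thus $p_k\ge1/(2\Lambda n)$.

If $r<K$, it follows that $\chi^2\le8\Lambda n^{1-r}\le8\Lambda/N$. If $r=K$, then $\chi=0$. In both cases Lemma C.1 applies with a constant $\tau$. ∎
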